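# Slowest Convergence for Zap Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zap Q-learning has optimal asymptotic covariance, and its mean dynamics follow the Newton-Raphson flow. This paper asks how large the tabular iterates can become, and how long the algorithm then takes to recover.

Watkins' iterates are bounded on every data sequence. It is shown that the Zap iterates can grow like $n^\kappa$, and that the probability of error then decays only like $\exp(-n^{1/(1+\kappa)})$. With $d$ state-action pairs and horizon $H=1/(1-\beta)$, the worst-case value of $\kappa$ is asymptotic to $dH/2$.

The instability also occurs on typical data. There are Markov chains, with size and cover time polynomial in $H$, on which the algorithm needs $\exp(\Omega(H/\log H))$ samples, even when it is started at the exact solution with the exact gain.

## 1 Introduction

With step-size $1/n$, Watkins' algorithm may need a number of samples that is exponential in the horizon [8, 5]. The Zap Q-learning algorithm of Devraj and Meyn [4] was designed as a remedy. It uses a matrix gain that is estimated on a faster time-scale than the parameter. The asymptotic covariance is optimal, and the associated ODE converges at a rate that does not depend on the discount factor.

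PAC bounds for Watkins' algorithm, such as those in [5], rest on an elementary fact: whatever data are observed, the iterates stay in a fixed box. The same is true of the single time-scale version of Zap (see Section 2.2). It is natural to ask whether this property survives the second time-scale, and what is lost if it does not.

Existing theory does not decide this. The stability results for Zap in [4, 2] are almost sure statements, which allow bounds that depend on the sample path; see [7] for a survey. The closest work on tail probabilities is by Chen, Maguluri and Zubeldia [3]. They treat single time-scale contractive recursions with conditionally unbiased multiplicative noise. They show that polynomial worst-case growth leads to Weibull tails, and that these tails cannot be avoided in general. That principle is borrowed here. Their theorems do not cover Zap, whose noise is Markovian and whose gain has long memory and no uniform bound.

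**Contributions**

(i) For every finite model, the decay of the error probability is governed by a deterministic growth exponent $\kappa$, and $\kappa\le \beta dH/2$.

(ii) This bound is asymptotically sharp, including the constant. In a model with three states and $\beta=0.99$, the greedy policy is wrong with probability at least $\exp(-n^{1/48})$ for all large $n$.

(iii) With its standard step-sizes, the algorithm has no sample complexity bound that is polynomial in the horizon and cover time. This holds at constant accuracy and confidence, and with a single action. Watkins' algorithm with a polynomial learning rate does have such a bound [5].

(iv) Occasional clipping restores exponential tails, and alters the recursion only finitely often.

Section 2 contains the main results and an overview of the proofs. The two examples are described in Section 3, and conclusions follow in Section 4. The longer proofs are in the Appendix.

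## 2 Zap Q-Learning

### 2.1 Notation and assumptions

The set of feasible state-action pairs $z=(x,u)$ has $d<\infty$ elements. The transition law is $P(z,x')$, the cost is $c$, and the discount factor is $\beta\in(0,1)$. Denote $H=1/(1-\beta)$ and $\underline\theta(x)=\min_u\theta(x,u)$. For a policy $\phi$, let $S_\phi\theta\,(x)=\theta(x,\phi(x))$. The Q-function $Q^*$ is the unique root of
$$R(\theta)=c+\beta P\underline\theta-\theta .$$
The norm is the maximum norm, $e_z$ is a unit vector, and vector inequalities are componentwise. The positive constants $C$ and $c_0$ may change from line to line.

**Assumption Q1:** The input is generated by a randomized stationary policy, under which $Z_n=(X_n,U_n)$ is irreducible.

The invariant pmf is $\varpi$, and $\mathcal F_n=\sigma(Z_k:k\le n)$. Assumptions Q2 and Q3 of [4] are not needed.

Let $\phi_n$ be greedy for $\theta_n$, with a fixed rule for ties, and let $Z_n'=(X_{n+1},\phi_n(X_{n+1}))$. Up to a shift of the time index, the tabular algorithm of [4] is
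$$
\begin{aligned}
\hat A_{n+1}&=\hat A_n+\gamma_n\big[e_{Z_n}(\beta e_{Z'_n}-e_{Z_n})^{T}-\hat A_n\big],\\
\theta_{n+1}&=\theta_n-\alpha_n\hat A_{n+1}^{-1}e_{Z_n}\mathcal D_n,\qquad
\mathcal D_n=c(Z_n)+\beta\theta_n(Z_n')-\theta_n(Z_n),
\end{aligned}\tag{1}
$$
where $\alpha_n=1/n$, $\gamma_n=n^{-\rho}$ and $\rho\in(\frac12,1)$. Denote $\sigma_n=\alpha_n/\gamma_n$.

The recursion starts at a time $n_0\ge2$ from deterministic values. It is assumed that $\hat A_{n_0}=-D(I-\beta T)$, with $D$ diagonal, $0<D(z)\le1$, and $T$ substochastic. This includes $-I$ and the true linearization matrix.

### 2.2 Structure of the matrix gain

The factorization $\hat A_n=-D_n(I-\beta T_n)$ is preserved by (1). We have
$$D_{n+1}(z)=(1-\gamma_n)D_n(z)+\gamma_n\mathbb I\{Z_n=z\},\qquad w_n:=\gamma_n/D_{n+1}(Z_n)\in(0,1),$$
and $T_{n+1}$ is obtained by replacing row $Z_n$ of $T_n$ with $(1-w_n)T_n(Z_n,\cdot)+w_ne_{Z'_n}^T$. Hence $\hat A_n$ is always invertible, and
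$$\theta_{n+1}=\theta_n+\sigma_nw_n\mathcal D_n\,G_{n+1}e_{Z_n},\qquad G_n=(I-\beta T_n)^{-1},\quad\|G_n\|\le H.\tag{2}$$
We call $w_n$ the *weight* of step $n$. It satisfies
$$1-w_n\mathbb I\{Z_n=z\}=(1-\gamma_n)D_n(z)/D_{n+1}(z).\tag{3}$$

**Lemma 2.1.** *For every data sequence, every $z$, and every non-negative monotone sequence $\{a_k\}$ on an interval contained in $[m,2m]$,*
$$\sum a_kw_k\mathbb I\{Z_k=z\}\le\sum a_k\gamma_k+C\log m\,\max a_k ,$$
*where $C$ depends only on $\rho$.*

*Proof.* Suppose first that $a_k\equiv1$. The first visit to $z$ has weight at most one and leaves $D(z)\ge\gamma_{2m}$. For the later steps, use $w\le-\log(1-w)$, the identity (3), and $\sum\gamma_k^2<\infty$. The general case follows by summation by parts. ∎

Taking $a_k=\sigma_k$ shows that the total variation of $\theta_n$ on $[m,2m]$ is at most $C(1+\|\theta_m\|)$, with $C$ now depending on the model.

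For comparison, suppose that $\gamma_n=\alpha_n$. Then (1) multiplies the vector $D_nc+\hat A_n\theta_n$ by $1-\gamma_n$ at each step, while $D_{n+1}\ge(1-\gamma_n)D_n$. Hence $\|c-(I-\beta T_n)\theta_n\|$ is non-increasing, and $\theta_n$ is bounded uniformly over all data. The growth found below is therefore caused by the second time-scale.

### 2.3 Main results

Let $B_n$ be the maximum of $\|\theta_n\|$ over data sequences of positive probability. The *growth exponent* is
$$\kappa=\limsup_{n\to\infty}\frac{\log(1+B_n)}{\log n}.$$

**Theorem 2.2.** *Suppose that Q1 holds, and fix $\varepsilon>0$. Then,*

(i) $\kappa\le\dfrac{\beta d}{2(1-\beta)}$.

(ii) *If $a<1/(1+\kappa)$, then $\mathsf P\{\sup_{k\ge n}\|\theta_k-Q^*\|>\varepsilon\}\le\exp(-n^a)$ for all large $n$.*

(iii) *If $\kappa>0$ and $a>1/(1+\kappa)$, then $\mathsf P\{\|\theta_n-Q^*\|>\varepsilon\}\ge\exp(-n^a)$ for infinitely many $n$.*

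Thus $(\log\frac1\delta)^{1+\kappa+o(1)}$ samples suffice for confidence $1-\delta$, and the exponent cannot be reduced when $\kappa>0$.

The next result concerns the *star model* of Section 3.1. It has a single decision state, whose two state-action pairs are denoted $\mathsf a$ and $\mathsf b$.

**Theorem 2.3.** *Suppose that $s:=(d-3)\beta^2/(1-\beta^2)>4$, and let $\mu=\frac12(s+\sqrt{s^2-4s})$, so that $\mu>s-2$. For the star model under Q1, from any initialization, $\kappa\ge\mu-1$. Moreover, for each $a>1/\mu$ and $B<\infty$,*
$$\mathsf P\{\theta_n(\mathsf b)-\theta_n(\mathsf a)>B\}\ge\exp(-n^a)\qquad\text{for all large }n.$$
*The transition law can be chosen so that $\mathsf b$ is the only optimal action.*

The worst-case exponent therefore lies between
$$\frac{(d-3)\beta^2}{1-\beta^2}-3\qquad\text{and}\qquad\frac{\beta d}{2(1-\beta)}$$
whenever $s>4$. Both bounds are asymptotic to $dH/2$ as $d,H\to\infty$. For $d=4$ and $\beta=0.99$ we have $\mu>48$.

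These two theorems concern rare events. The third concerns typical behavior.

**Theorem 2.4.** *Fix $\rho$. There is $c_0>0$ and, for each large $H$, an irreducible uncontrolled chain with the following properties. It has $d=\lceil H^{4/(1-\rho)}\rceil+3$ states, $\min\varpi\ge1/(2d)$, expected cover time $O(d)$, costs in $\{0,1\}$, and $\|Q^*\|\le3$.*

*Start (1) at any time $n_0\le d$, from a designated state, with $\theta_{n_0}=Q^*$ and $\hat A_{n_0}=-\operatorname{diag}(\varpi)(I-\beta P)$. With probability tending to one as $H\to\infty$,*
$$\|\theta_n-Q^*\|\ge e^{c_0H/\log H}\qquad\text{for all }\ d^{1/\rho}\le n\le e^{c_0H/\log H}.$$

The heavy tails have a simple remedy.

**Proposition 2.5.** *Suppose that Q1 holds and $B>H\|c\|$. Modify (1) by clipping each entry of $\theta_n$ to $[-B,B]$ at the times $n=2^jn_0$. Then clipping is active only finitely often a.s. For each $\varepsilon>0$ there are $C,c_0$ such that $\mathsf P\{\sup_{k\ge n}\|\theta_k-Q^*\|>\varepsilon\}\le Ce^{-c_0n}$.*

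In [4] an unspecified projection keeps $\hat A_n^{-1}$ bounded. The results above are for (1) without it. The growth in Theorem 2.3 does not come from a degenerating gain, since $\hat A_n^{-1}$ is bounded along the data sequence that is constructed.

### 2.4 Overview of proofs

The mechanism is easiest to see in continuous time. If $\frac{d}{dt}\hat A=A-\hat A$, then
$$\hat A^{-1}A=I+\hat A^{-1}\tfrac{d}{dt}\hat A.$$
In one dimension the last term is a logarithmic derivative, so it averages to zero over a period. For matrices this is true only of its trace. The trace identity leads to Theorem 2.2 (i), and both examples exploit the traceless part.

For a fixed model and large $n$ this term is negligible with high probability, as the next result shows.

**Proposition 2.6.** *Under Q1 there is an adapted process $0\le W_n\le C(1+\|\theta_n\|)$ with the following property. Let $m$ be large, $m^{-(1-\rho)/2}\le\zeta\le1$, and $\mathcal E=C\zeta^{1/4}(1+\|\theta_m\|)$. Given $\mathcal F_m$, with probability at least $1-Ce^{-c_0\zeta^2m}$, for all $m\le n\le2m$,*
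$$\big\|\theta_n-\tfrac mn\theta_m\big\|\le\big(1-\tfrac mn\big)H\|c\|+\mathcal E,\tag{4}$$
$$\|\theta_n-Q^*\|\le W_m+\mathcal E,\qquad W_{2m}\le2^{-1/H}W_m+\mathcal E.\tag{5}$$
*This remains true if $\theta$ has been reset at times up to and including $m$.*

A block $[m,2m]$ on which (4) and (5) hold is called *$\zeta$-good*.

*Proof of Theorem 2.2 (ii).* Choose $a'>0$ with $a<a'<1/(1+\kappa)$, and then $a''$ with $a'\kappa<a''<1-a'$. Let $m=\lceil n^{a'}\rceil$ and fix a small $\zeta$. Outside an event of probability $Ce^{-c_0\zeta^2m}$, all the blocks $[2^jm,2^{j+1}m]$ are $\zeta$-good. Then (4) gives
$$\|\theta_{2^jm}\|\le(\tfrac12+C\zeta^{1/4})^j\,m^{\kappa+o(1)}+C.$$
For small $\zeta$ the first term is at most one once $2^j\ge n^{a''}$. The number of further blocks before time $n$ tends to infinity. Hence (5) gives $\sup_{k\ge n}\|\theta_k-Q^*\|\le C\zeta^{1/4}\le\varepsilon$. ∎

*Proof of Theorem 2.2 (iii).* Apply the proposition on the same blocks, now with $\zeta_j=(2^jm)^{-(1-\rho)/2}$. For large $m$, all of them are good with conditional probability at least $\frac12$. By (4), the vector $n\theta_n$ changes over block $j$ by at most $C2^jm$ plus $C\zeta_j^{1/4}$ times its norm at the start of the block. Since $\sum_j\zeta_j^{1/4}\to0$ as $m\to\infty$,
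$$\|n\theta_n-m\theta_m\|\le o(1)\,m\|\theta_m\|+Cn,\qquad n\ge m.\tag{6}$$

Choose $0<\kappa''<\kappa'<\kappa$ with $a(1+\kappa'')>1$. For infinitely many $m$ there is a data sequence with $\|\theta_m\|\ge m^{\kappa'}$, and it has probability at least $e^{-Cm}$. For $n=\lfloor m^{1+\kappa''}\rfloor$, the bound (6) gives $\|\theta_n\|\to\infty$. Finally, $\frac12e^{-Cm}\ge\exp(-n^a)$ for large $m$. ∎

*Proof of Proposition 2.5.* Fix a small $\zeta$. If a block between two clipping times is $\zeta$-good, then (4) gives $\|\theta_{2m}\|\le\frac12(B+H\|c\|)+\mathcal E\le B$. So no clipping occurs at its end, and the Borel-Cantelli lemma gives the first claim. For the second, apply (5), starting a large but fixed number of blocks before time $n$. ∎

In both examples the algorithm follows an unstable affine ODE $\dot q=F(q)$. Fix a solution $q_t$. A finite or infinite sequence $\{x_i\}$, with times $0=t_0<t_1<\cdots$, is called an *$\eta$-solution* if $\|x_0-q_0\|\le\eta$, $t_{i+1}-t_i\le\eta$, and
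$$\Big\|x_j-x_i-\sum_{l=i}^{j-1}(t_{l+1}-t_l)F(x_l)\Big\|\le\eta\max_{i\le l\le j}(1+\|x_l\|)\qquad\text{whenever }0\le t_j-t_i\le2 .$$

**Lemma 2.7.** *Suppose that the linear part of $F$ is diagonalizable over $\mathbb R$, and that its largest eigenvalue $\lambda$ is simple and positive. Let $g$ be a linear functional with $\inf_{t\ge0}e^{-\lambda t}g(q_t)>0$. For each $\lambda'\in(0,\lambda)$ there are $\eta,c_0>0$ such that every $\eta$-solution satisfies*
$$g(x_i)\ge c_0\big(\|x_i\|+e^{\lambda't_i}\big)\qquad\text{for all }i.$$

## 3 Examples

### 3.1 The star model

There is a hub $0$ with two pairs $\mathsf a,\mathsf b$, and there are $N=d-2\ge2$ leaves, each with one action. The costs are $c(\mathsf a)=0$, $c(\mathsf b)=\beta/4$, and $c(j)=1$ at each leaf $j$. The transition law is arbitrary, except that the edges
$$\mathsf a\to j,\qquad\mathsf b\to j,\qquad j\to0,\qquad j\to j\qquad(1\le j\le N)$$
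must have positive probability. Every law with full support qualifies.

The *reference law* is uniform on these edges, and its Q-function is denoted $Q^\circ$.

Suppose that the reference law is altered so that $\mathsf b$ stays at the hub. Using $\mathsf b$ forever costs $Hc(\mathsf b)$. Using $\mathsf a$ once, and $\mathsf b$ thereafter, costs at least $\beta+\beta^2Hc(\mathsf b)$, which is strictly more. So $\mathsf b$ is the only optimal action. By continuity this remains true when the probability of staying is close to one, which proves the last claim of Theorem 2.3.

The unfavorable data visit the leaves in turn. While $\mathsf a$ is greedy, the chain travels between the hub and leaf $j$ using $\mathsf b$. The matrix $T_n$ then contains the closed loop $\mathsf a\to j\to\mathsf a$. Updates at $j$ are amplified by $K=1/(1-\beta^2)$, and no updates at $\mathsf a$ are made to cancel them.

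Let $y_j=1+\beta\theta(\mathsf a)-\theta(j)$, and let bars denote averages over the leaves. It is shown in Appendix A.4 that the resulting vector field is
$$
\begin{aligned}
F_j&=Ky_j,\\
F_{\mathsf a}&=N\beta K\bar y+\beta\bar\theta-\theta(\mathsf a),\\
F_{\mathsf b}&=\beta K\bar y+\beta/4+\beta\bar\theta-\theta(\mathsf b).
\end{aligned}\tag{7}
$$
Use the coordinates $v_1=-\bar y$, $v_2=\beta(\beta\bar\theta-\theta(\mathsf a))$, $g=\theta(\mathsf b)-\theta(\mathsf a)$, and the differences $\theta(j)-\bar\theta$. The differences decay at rate $K$. Since $s=(N-1)\beta^2K$,
$$\dot v_1=(s-1)v_1-v_2,\qquad\dot v_2=sv_1-v_2,\qquad\dot g=(s/\beta)v_1+\beta/4-g .$$
The eigenvalues are $\mu-1$, $\mu'-1$, $-1$ and $-K$, where $\mu>\mu'>0$ are the roots of $x^2-sx+s$.

At $q_0=Q^\circ$ we have $v_2=0$, $g=\beta/4$, and $v_1=\frac12\beta(1-\beta)Q^\circ(j)>0$. Therefore
$$v_1(t)=v_1(0)\,e^{-t}\,\frac{\mu e^{\mu t}-\mu'e^{\mu't}}{\mu-\mu'}\ge v_1(0)e^{(\mu-1)t}.$$
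It follows that $g$ satisfies the hypothesis of Lemma 2.7 with $\lambda=\mu-1$.

### 3.2 The ring model

The states are a *core* $\{0,1,2\}$ with cost one, and a deterministic *line* $\ell_1\to\cdots\to\ell_L\to0$ with cost zero, where $L=\lceil H^{4/(1-\rho)}\rceil$. State $0$ moves to leaf $1$ or leaf $2$ with equal probability. A leaf *returns* to $0$ with probability $p$, and otherwise *exits* to $\ell_1$. Here $p\le1/10$ is a small absolute constant. The chain starts at $\ell_1$.

A tour of the ring has mean length $L+2/(1-p)\le d$, and $\beta^L\to0$. This gives the stated bounds on $\varpi$, the cover time and $Q^*$.

As long as $\gamma_nL$ is sufficiently larger than $\log H$, each core row of $T_n$ remembers only the last sojourn in which it was updated. The matrix then sometimes contains a closed loop $\{0,j\}$, which amplifies an update by about $H/2$. The net effect on the core, derived in Appendix A.5, is the vector field
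$$F(\theta)=\sum_{j=1}^2(7+y_j)(e_0+e_j),\qquad y_j=\theta(0)-\theta(j).\tag{8}$$
Its linear part has eigenvalues $1,0,-1$. With $q_0=(2,1,1)$ and $g=y_1+y_2$ we have $g(q_t)=16e^t-14$. So Lemma 2.7 applies with $\lambda=1$.

## 4 Conclusions

The second time-scale gives Zap Q-learning its Newton-Raphson dynamics, but it removes the deterministic bound enjoyed by its predecessors. For a fixed model, the confidence can then enter the sample complexity as $\log(1/\delta)$ raised to a power of about $dH/2$. Across models, the transient can last exponentially long. Neither effect contradicts optimality of the asymptotic covariance, and neither can be detected from it.

Theorems 2.2 and 2.3 are asymptotic in $n$, and hold for every fixed $n_0$. Theorem 2.4 does not exclude a polynomial bound when $n_0$ is tuned to the model, or when the gain is regularized as in [2]. It also remains open whether the limit superior that defines $\kappa$ is always a limit.

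## A Appendices

### A.1 Proof of Theorem 2.2 (i)

The first step is a non-symmetric version of the determinant argument for least squares [6]. Write $z=Z_n$, $z'=Z_n'$, $G=G_{n+1}$ and $h=Ge_z/G(z,z)$. For $y\ne z$ we have $h(y)=\beta T_{n+1}h\,(y)$. Hence $h$ is maximal at $z$, and $0\le h(y)\le\beta$ for $y\ne z$.

Define $\hat w_n=w_nG(z,z)(1-\beta h(z'))>0$. The matrix determinant lemma gives
$$(1-\gamma_n)^d\det(-\hat A_n)=(1-\hat w_n)\det(-\hat A_{n+1}).$$
These determinants lie in $(0,2^d]$. So $\hat w_n<1$, and taking logarithms gives $\sum_{k<n}\hat w_k\le d\sum_{k<n}\gamma_k+C$. With $\varsigma_n=\sigma_n\hat w_n$, summation by parts gives
$$\sum_{k<n}\varsigma_k\le d\log n+C,\qquad\sum_k\varsigma_k^2<\infty.\tag{9}$$
The recursion (2) becomes
$$\theta_{n+1}=\theta_n+\varsigma_n\frac{\beta\theta_n(z')-\theta_n(z)}{1-\beta h(z')}\,h+O(\varsigma_n),\tag{10}$$
where the last term is due to the cost.

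The second step is the choice of a norm. Let $M_\pm=\|\theta^\pm\|$ be the norms of the positive and negative parts of $\theta$, and define
$$V(\theta)^2=M_+^2+2\beta M_+M_-+M_-^2 .$$
Omit the cost term in (10), and take $n$ so large that $\varsigma_n\le1-\beta$. By symmetry we may assume that $\beta\theta_n(z')\ge\theta_n(z)$. Then no entry decreases, so $M_-$ does not increase. Entry $z$ becomes a convex combination of $\theta_n(z)$ and $\beta\theta_n(z')$, and hence is at most $M_+$. Every other entry increases by at most
$$\varsigma_n\frac{\beta}{1-\beta^2}(\beta M_++M_-).$$
For $z'\ne z$ this follows from $h(z')\le\beta$. For $z'=z$ the fraction in (10) equals $-\theta_n(z)\le M_-$.

Now use the identity
$$2(M_++\beta M_-)(\beta M_++M_-)=(1+\beta)V^2-(1-\beta)(M_+-M_-)^2 .$$
It shows that $V^2$ grows by a factor of at most $1+\beta H\varsigma_n+C\varsigma_n^2$. Restoring the cost,
$$V(\theta_{n+1})\le\big(1+\tfrac12\beta H\varsigma_n+C\varsigma_n^2\big)V(\theta_n)+C\varsigma_n .$$
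The last term is absorbed by adding a constant to $V$. Then (9) gives $V(\theta_n)\le Cn^{\beta Hd/2}$. ∎

### A.2 Proof of Proposition 2.6

Sums are over $m\le k<2m$ unless stated otherwise, and $\Theta=1+\|\theta_m\|$. The lower bound on $\zeta$ ensures that $m^{1-\rho}$ and $m^\rho\log m$ are $O(\zeta m)$.

Define $\bar T_{n_0}=PS_{\phi_{n_0}}$, and obtain $\bar T_{k+1}$ by replacing row $Z_k$ of $\bar T_k$ with $(1-w_k)\bar T_k(Z_k,\cdot)+w_kPS_{\phi_k}(Z_k,\cdot)$. Then $\bar T_kq\ge P\underline q$ for every $q$. Denote
$$\bar G_k=(I-\beta\bar T_k)^{-1},\quad Q_k=\bar G_kc,\quad r_k=c+\beta\bar T_k\theta_k-\theta_k,\quad\chi_k=r_k-R(\theta_k).$$
It follows that $\chi_k\ge0$, $Q_k\ge Q^*$, $\|Q_k\|\le H\|c\|$ and $\bar G_kr_k=Q_k-\theta_k$.

*Averaging.* Let $f_k(z,x')$ be $\mathcal F_k$-measurable, bounded by $C$, and of total variation at most $Cm^{1-\rho}$ in $k$. Outside an event of conditional probability $Ce^{-c_0\zeta^2m}$,
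$$\max_{n\le2m}\Big|\sum_{k=m}^{n-1}\Big[f_k(Z_k,X_{k+1})-\sum_{z,x'}\varpi(z)P(z,x')f_k(z,x')\Big]\Big|\le C\zeta m.\tag{11}$$
This is the standard argument based on Poisson's equation [1]. First replace $f_k(Z_k,X_{k+1})$ by its conditional mean, at the cost of a bounded martingale difference. Let $\hat f_k$ solve Poisson's equation for this function of $Z_k$; it depends linearly on $f_k$. The summand is then a bounded martingale difference plus $\hat f_k(Z_k)-\hat f_k(Z_{k+1})$. The latter terms sum to $O(m^{1-\rho})$, and Azuma's maximal inequality gives (11).

By Lemma 2.1, the bound (11) applies to Lipschitz functions of $D_{k+1}$, $T_k$, $\bar T_k$, $\theta_k/\Theta$ and $m\alpha_k$. It is used a bounded number of times.

*Step 1: the weights.* Fix $z$, and abbreviate $I_k=\mathbb I\{Z_k=z\}$, $D_k=D_k(z)$ and $\varpi=\varpi(z)$. Since $I_k-D_k=(D_{k+1}-D_k)/\gamma_k$, we have $\sum D_{k+1}=\sum I_k+O(m^\rho)$. Then (11) gives
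$$\sum I_k=\varpi m+O(\zeta m),\qquad\sum I_kD_{k+1}=\varpi^2m+O(\zeta m).$$
Lemma 2.1 with $a_k=1/\gamma_k$ gives $\sum I_k/D_{k+1}\le m+C\zeta m$. Expanding the square, we obtain $\sum I_k(D_{k+1}-\varpi)^2/D_{k+1}\le C\zeta m$. By Cauchy-Schwarz and a sum over $z$,
$$\sum\Big|\frac{w_k}{\gamma_k}-\frac1{\varpi(Z_k)}\Big|\le C\zeta^{1/2}m.\tag{12}$$

*Step 2: the transition matrices.* Let $\Delta_k=(T_k-\bar T_k)(z,z')$. Then $\Delta_{k+1}=\Delta_k+I_kw_k(\xi_k-\Delta_k)$, where $\xi_k=\mathbb I\{Z_k'=z'\}-PS_{\phi_k}(Z_k,z')$ is a martingale difference. Hence
$$\Delta_{k+1}^2-\Delta_k^2\le2I_kw_k(\Delta_k\xi_k-\Delta_k^2)+4w_k^2 .$$
Divide by $\gamma_k$ and sum. The left side is $O(m^\rho)$ by summation by parts. On the right, replace $w_k/\gamma_k$ by $1/\varpi(Z_k)$ using (12), and recall that $\sum w_k\le Cm^{1-\rho}$. This gives
$$\sum I_k\Delta_k^2\le\sum I_k\Delta_k\xi_k+C\zeta^{1/2}m .$$
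By Azuma's inequality, the martingale term is at most $\zeta m$ outside an event of probability $e^{-c_0\zeta^2m}$. By (11), the factor $I_k$ on the left can be replaced by $\varpi$. Therefore
$$\sum\|T_k-\bar T_k\|\le C\zeta^{1/4}m.\tag{13}$$

*Step 3: the drift.* By (12) and (13), the increment $\theta_{k+1}-\theta_k$ equals $\alpha_k\bar G_ke_{Z_k}\mathcal D_k/\varpi(Z_k)$, up to errors whose norms sum to $O(\mathcal E)$. Applying (11), on every subinterval of the block,
$$
\begin{aligned}
\sum(\theta_{k+1}-\theta_k)&=\sum\alpha_k\bar G_kR(\theta_k)+O(\mathcal E),\\
\sum(I-\beta\bar T_{k+1})(\theta_{k+1}-\theta_k)&=\sum\alpha_kR(\theta_k)+O(\mathcal E).
\end{aligned}\tag{14}
$$
The definitions give the exact identity
$$r_{k+1}-r_k=-w_k\chi_k(Z_k)e_{Z_k}-(I-\beta\bar T_{k+1})(\theta_{k+1}-\theta_k).\tag{15}$$
Summing it shows that $\sum w_k\chi_k(Z_k)\le C\Theta$. Since $\chi_k\ge0$, it follows that $\sum(w_k/\gamma_k)\chi_k(Z_k)\le Cm^\rho\Theta$. Then (12) and (11) give $\sum\alpha_k\|\chi_k\|=O(\mathcal E)$.

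So $R(\theta_k)$ may be replaced by $r_k$ in (14). Dropping the non-positive term in (15), we obtain
$$\theta_{k+1}=\theta_k+\alpha_k(Q_k-\theta_k)+\delta_k,\qquad r_{k+1}\le(1-\alpha_k)r_k+\delta_k',\tag{16}$$
where the sums of $\delta_k$ and of $\delta_k'$ over any subinterval are $O(\mathcal E)$. Multiplying by $k$ and summing by parts,
$$\theta_n=\frac mn\theta_m+\frac1n\sum_{k=m}^{n-1}Q_k+O(\mathcal E),\qquad r_n\le\frac mnr_m+O(\mathcal E).\tag{17}$$
This proves (4).

*Step 4: contraction.* The one-sided control of the residual is used as in Tsitsiklis's analysis of optimistic policy iteration [9]. Let $\tilde\theta_k=\theta_k-Q^*$. Since $Q_k\ge Q^*$, equation (17) gives $\|\tilde\theta_n^-\|\le\frac mn\|\tilde\theta_m^-\|+O(\mathcal E)$.

For an optimal policy $\phi^*$ we have $R(\theta_k)\le-(I-\beta PS_{\phi^*})\tilde\theta_k$. Since $\bar G_k-I$ is non-negative,
$$Q_k-\theta_k\le r_k+H\|r_k^+\|\le-(I-\beta PS_{\phi^*})\tilde\theta_k+\chi_k+H\|r_k^+\| .$$
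Substitute this into (16) and iterate. The matrices $I-\alpha_k(I-\beta PS_{\phi^*})$ are non-negative with row sums $1-\alpha_k/H$. Their products have bounded total variation on the block, so the terms $\delta_k$ contribute $O(\mathcal E)$. Using (17) to bound $r_k^+$,
$$\|\tilde\theta_n^+\|\le\|\tilde\theta_m^+\|\prod_{k=m}^{n-1}(1-\alpha_k/H)+H\|r_m^+\|+O(\mathcal E).$$
For $n=2m$ the product is at most $2^{-1/H}$. Choose $C_1$ with $H+C_1/2\le2^{-1/H}C_1$. Then (5) holds with
$$W_n=\|\tilde\theta_n^+\|+\|\tilde\theta_n^-\|+C_1\|r_n^+\| .$$
The recursion for $\theta$ was used only inside the block, which justifies the final claim. ∎

### A.3 Proof of Lemma 2.7

By Grönwall's lemma, over any time interval of fixed length, an $\eta$-solution stays within $C\eta(1+\|x_i\|)$ of the exact solution started at $x_i$.

The limit $v=\lim e^{-\lambda t}q_t$ is an eigenvector with $g(v)>0$. Write $x=\xi v+x'$, where $x'$ lies in the span of the other eigenvectors and $|x'|$ is its maximum norm in an eigenbasis. Choose $\delta$ so small that $g(x)\ge c_0\|x\|$ whenever $|x'|\le2\delta\xi$. Let $\mathcal K=\{\xi\ge\xi_*,\ |x'|\le\delta\xi\}$.

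Over a time $t\in[1,2]$, the linear flow multiplies $\xi$ by $e^{\lambda t}$ and contracts $|x'|/\xi$ by a fixed factor. So the following holds for $\xi_*$ large and $\eta$ small. If $x_i\in\mathcal K$ and $t_j-t_i\in[1,2]$, then $x_j\in\mathcal K$ and $\xi_j\ge e^{\lambda'(t_j-t_i)}\xi_i$. The intermediate points satisfy $\xi\ge\xi_i/2$ and $|x'|\le2\delta\xi$.

Finally, $q_t$ lies in the interior of $\mathcal K$ for all large $t$, and $g(q_t)$ is bounded away from zero. For small $\eta$ the sequence therefore enters $\mathcal K$ within a bounded time, with $g(x_i)\ge c_0$ until then. ∎

### A.4 Proof of Theorem 2.3

Fix a large $\tau$, and measure durations by $\sum\gamma_k$. A *visit* to leaf $j$ starts and ends at the hub, and has four stages:

1. Repeat $\mathsf a\to j\to0$ for duration $e^{-N\tau}$.
2. Repeat $\mathsf b\to j\to0$ for duration $e^{-2\sqrt\tau}$.
3. Continue the same loop for duration $\tau$.
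4. Move to $j$ using $\mathsf b$, repeat $j\to j$ for duration $\sqrt\tau$, and return to the hub.

Durations are rounded to whole loops. A *round* visits the leaves $1,\dots,N$ in order. Implied constants depend only on $N$ and $\beta$, and the starting time is taken to be large after $\tau$ is fixed.

By Theorem 2.2 (ii) for the reference law, there are arbitrarily long data sequences on the listed edges that end with $\theta$ arbitrarily close to $Q^\circ$. Follow one of them, go to the hub, and then perform rounds forever. By Lemma 2.1, $\theta$ changes by $o(1)(1+\|\theta\|)$ within any one round. The first two rounds are discarded. Suppose for now that $\mathsf a$ remains greedy.

Let $\tau'=\tau+\sqrt\tau$. At the start of a visit to $j$,
$$D(j)\asymp e^{-(N-1)\tau'},\qquad D(\mathsf a)\asymp e^{-N\tau-\tau'},\qquad D(\mathsf b)\asymp e^{-\sqrt\tau}.$$
In particular, $\hat A_n^{-1}$ is bounded and $w_n\to0$. By (3), the total weight received by a pair in a stage equals the duration plus the increment of its $\log D$, up to $o(1)$.

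Consequently $j$ receives weight $O(e^{-\sqrt\tau})$ in stage 1, as does $\mathsf b$ in stage 2. In stage 4 the total weight is $O(\sqrt\tau)$, and $j$ receives at least $\sqrt\tau$. The remaining weights are listed below, up to $O(\sqrt\tau)$.

| Stage | Step $Z_n\to Z_n'$ | Total weight | Column $Ge_{Z_n}$ |
|---|---|---|---|
| 1 | $\mathsf a\to j$ | $\tau$ | $e_{\mathsf a}$ |
| 2 | $j\to\mathsf a$ | $(N-1)\tau$ | $K(e_j+\beta e_{\mathsf a})$ |
| 3 | $j\to\mathsf a$ | $\tau$ | $K(e_j+\beta e_{\mathsf a}+\beta e_{\mathsf b})$ |
| 3 | $\mathsf b\to j$ | $\tau$ | $e_{\mathsf b}$ |

To justify the last column, note that a row of $T$ that has received weight $\sqrt\tau$ with a fixed target is within $2e^{-\sqrt\tau}$ of that target. In stage 3 this is true of both active rows after duration $2\sqrt\tau$. So, apart from steps of total weight $O(\sqrt\tau)$, the matrix $T$ is within $O(e^{-\sqrt\tau})$ of the following zero-one matrix:

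- The pair $\mathsf a$ points to $j$, and every leaf other than $j$ points to itself.
- The leaf $j$ points to itself in stage 1, and to $\mathsf a$ in stages 2 and 3.
- The pair $\mathsf b$ points to the previous leaf in stages 1 and 2, and to $j$ in stage 3.

The listed columns are those of $(I-\beta T)^{-1}$ for these matrices.

Summing (2) over a round that starts at time $m_i$ now gives
$$\theta_{m_{i+1}}-\theta_{m_i}=N\tau\sigma_{m_i}\big[F(\theta_{m_i})+O(\tau^{-1/2})(1+\|\theta_{m_i}\|)\big],$$
with $F$ as in (7). For large $\tau$, the sequence $x_i=\theta_{m_i}$ is thus an $\eta$-solution, with
$$t_{i+1}-t_i=N\tau\sigma_{m_i}=\big(1+O(\tau^{-1/2})\big)\log(m_{i+1}/m_i).$$
Lemma 2.7 gives $g(x_i)\ge c_0(1+\|x_i\|)$. This keeps $\mathsf a$ greedy throughout the next round, so the supposition is justified by induction.

We conclude that for each $\lambda''\in(0,\mu-1)$ there is a data sequence with $g(\theta_m)\ge c_0(\|\theta_m\|+m^{\lambda''})$ for all large $m$. It uses only the listed edges, so its part up to time $m$ has probability at least $e^{-Cm}$ under the true law. Hence $\kappa\ge\mu-1$.

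Given $a>1/\mu$, choose $a'<\min(a,1)$ and $\lambda''$ with $a'(1+\lambda'')>1$, and let $m=\lceil n^{a'}\rceil$. With probability at least $\frac12e^{-Cm}\ge\exp(-n^a)$, the data follow this sequence up to time $m$ and (6) holds afterwards. On this event $g(\theta_n)\ge c_0m^{1+\lambda''}/n-C$, which tends to infinity. ∎

### A.5 Proof of Theorem 2.4

Limits are taken as $H\to\infty$, and constants do not depend on $H$. A step is *active* if $Z_n$ is in the core.

*Reduction to the core.* The rows of $T_n$ on the line never change. By induction from $\theta_{n_0}=Q^*$, we have $\theta_n(\ell_i)=\beta^{L+1-i}\theta_n(0)$, and $\mathcal D_n=0$ on the line. So only active steps move $\theta$. They occur at times $n\ge L$, where $\sigma_n\le H^{-4}$ and $\gamma_n\le H^{-4}$. The core block of $G_n$ is obtained from the core block of $T_n$ by adding $\beta^L$ times the exit probabilities to column $0$, and then forming the resolvent.

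Denote $u_n=\gamma_nL$. Let $n_1$ be the first time that $u_n\le\log H+\sqrt{\log H}$, and $n_2$ the first time that $u_n\le\log H-\sqrt{\log H}$. Then $H^3L\le n_1\le n_2\le d^{1/\rho}$.

*Typical data.* An *episode* is a sojourn in the core. The numbers $\nu_i$ of visits to $0$ in successive episodes are i.i.d. geometric, with $\mathsf E e^{\nu_i-2}\le\frac12$. By Chernoff's bound, with probability tending to one,
$$\nu_{i-k+1}+\dots+\nu_i\le2k+2\log(iH)\qquad\text{for all }1\le k\le i.\tag{18}$$

An episode is *plain* if it has no return. The end of an episode is a *renewal* if, for each leaf, the latest episode that visited it was plain. The *cycles* between renewals are i.i.d. A cycle ends, at the latest, after two consecutive plain episodes that visit different leaves. So its number $\Lambda$ of active steps has exponential tails, uniformly in $p\le1/10$. With probability tending to one, the initial segment and the first $n_1$ cycles each have at most $\log^2H$ active steps. We work on this event and on (18).

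A cycle is *irregular* if it has two or more returns. We have
$$\mathsf E[\Lambda;\ \text{irregular}]=O(p^2).\tag{19}$$
Indeed, the first return must occur at the first leaf visit, which has probability $p$. The second then occurs $k$ leaf visits later with probability at most $Cp2^{-k}$, and the expected remaining length is bounded.

*Forgetting.* If an episode starts at a time $n<n_1$, then $D_n(z)=o(\gamma_n/H)$ on the core. When $u_n\ge\log^2H$, this follows from $D_n(z)\le e^{-u_n}$ and $\gamma_n\ge1/L$. Otherwise $n\gamma_n\ge H^3$, so the contribution from before time $n/2$ is negligible. After that time, the $i$th most recent episode contributes at most $C\gamma_ne^{-iu_n}\log H$. The claim follows since $e^{-u_n}\le H^{-1}e^{-\sqrt{\log H}}$.

Hence the $k$th visit to a state within an episode has weight $1/k+o(1)$. Once a core state has been visited, its row of $T$ is within $o(1/H)$ of the empirical law of its transitions in the latest episode that visited it.

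*One cycle.* A cycle that is not irregular is either one plain episode, or it begins with the episode $0\to j\to0\to i\to\ell_1$ and continues with plain episodes. In the second case it is said to have type $(j,i)$. Each of the four types has probability $p/4+O(p^2)$.

In these cycles the empirical rows have entries in $\{0,\frac12,1\}$. If they allow an exit from every core state, then $G_{n+1}e_{Z_n}=O(1)$. At the other steps $\{0,j\}$ is a closed loop and the other leaf points to $\ell_1$, so that
$$G_{n+1}e_{Z_n}=\tfrac H2(e_0+e_j)+o(H)\quad\text{on the core.}$$
The steps with a closed loop are exactly the following:

- In both types $(j,j)$ and $(j,i)$, $i\ne j$: the return $j\to0$, with weight $1$.
- In type $(j,j)$: the next step $0\to j$, with weight $\frac12$.
- In type $(j,i)$, $i\ne j$: the first step $0\to j$ in a later episode, with weight $1$.

Up to $O(\|\theta\|/H)$, the temporal difference is $1+y_j$ for $j\to0$ and $1-y_j$ for $0\to j$. Accordingly, associate with each cycle the affine map
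$$f(\theta)=\begin{cases}\frac14(3+y_j)(e_0+e_j)&\text{for type }(j,j),\\ e_0+e_j&\text{for type }(j,i),\ i\ne j,\\0&\text{otherwise.}\end{cases}$$
Its mean is $\frac p{16}F+O(p^2)$, with $F$ as in (8).

*Growth.* Let $m_0<m_1<\cdots$ be the renewal times after $HL$, and let $x_i$ be the restriction of $\theta_{m_i}$ to the core. There are $O(H)$ active steps before $m_0$, and each moves $\theta$ by $O(H^{-3})(1+\|\theta\|)$. So $x_0=(2,1,1)+O(p)+o(1)$.

Within each later cycle, $\sigma_n$ is constant up to a factor $1+o(1)$. For the cycles completed before $n_1$ we obtain
$$x_{i+1}-x_i=\sigma_{m_i}H\Big[f_i(x_i)+O\big(\Lambda_i\mathbb I\{\text{irregular}\}+o(1)\big)(1+\|x_i\|)\Big].$$

Since $m_i\ge(i+1)L$, we have $\sum_{m_i\le n_1}\sigma_{m_i}\le Cn_1^\rho/L\le C$. Therefore $\sum_{m_i\le n_1}(\sigma_{m_i}H)^2\le CH^{-2}$. Center the coefficients of $f_i$ and the variables $\Lambda_i\mathbb I\{\text{irregular}\}$, and sum them with the predictable multipliers $\sigma_{m_i}H$. By Doob's inequality, these martingales are uniformly $o(1)$ with probability tending to one.

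Set $t_{i+1}-t_i=p\sigma_{m_i}H/16$. Over a time interval of length two, the total variation of $x_i$ is at most $Cp^{-1}\max(1+\|x_i\|)$. Summation by parts and (19) then show that $\{x_i\}$ is an $\eta$-solution of (8), with $\eta=Cp+o(1)$ and $C$ absolute. Fix $p$ so small that Lemma 2.7 applies with $\lambda'=\frac12$.

By the law of large numbers, with probability tending to one, at least $c_0n_1/L$ of these cycles end before $n_1$. They account for an ODE time of at least $c_0H\sigma_{n_1}n_1/L=c_0H/u_{n_1}$. The last incomplete cycle changes $\theta$ by a negligible fraction. Thus, for some $c_1>0$,
$$\log\|\theta_{n_1}\|\ge c_1H/\log H.\tag{20}$$

*Recovery.* By (2), an active step reduces $\log(1+\|\theta\|)$ by at most $4\sigma_nw_n\|G_{n+1}e_{Z_n}\|$. It remains to sum these losses.

By (18), there are $O((n_2-n_1)/L+\log H)$ active steps in $[n_1,n_2)$. Since $n_2/n_1=1+O(1/\sqrt{\log H})$ and $\|G_n\|\le H$, their total loss is $O(H/\log^{3/2}H)$.

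For $n_2\le n\le e^H$ and $z$ in the core, we claim that
$$\|G_ne_z\|\le C+Cu_ne^{u_n}\log n.\tag{21}$$
The transition at time $k$ enters $D_nT_n$ with coefficient $\omega_k=\gamma_k\prod_{k<i<n}(1-\gamma_i)$. The ratio $\omega_{k-1}/\omega_k=(k^\rho-1)/(k-1)^\rho$ is at most one, and it is at least $\frac12$ for $k\ge L$. Let $J=\sum_{j=1}^2D_n(j)T_n(j,\ell_1)$ be the total mass of the exits. Three estimates give (21).

First, each visit to a leaf directly follows a step from $0$, and the initial matrix is stationary. Hence $D_n(0)T_n(0,j)\ge D_n(j)/2$. Under $T_n$, the chain started at $0$ therefore exits in two steps with probability at least $J/(2D_n(0))$. Since $\beta^L\le\frac12$,
$$\|G_ne_z\|\le C+CD_n(0)/J.$$

Second, the coefficient of a visit to $0$ is at most that of the exit which ends its episode. Apply (18) and summation by parts to the completed episodes. The current episode contributes at most $C\gamma_n\log n$, and the initial matrix contributes at most twice as much to $D_n(0)$ as to $J$. This gives
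$$D_n(0)\le2J+C\gamma_n\log n .$$

Third, by (18), exits are at most $L'=L+CH$ steps apart. The coefficient of an exit is at least that of every earlier step, and the stationary exit mass is at least $1/L'$. If $k$ is the last exit before $n$, then $L'J$ is at least the sum of all coefficients up to time $k$, including that of the initial matrix. Thus
$$L'J\ge\prod_{k<i<n}(1-\gamma_i)\ge c_0e^{-u_n},$$
where the last step uses $n-k\le L'$, $n\ge H^3L$ and $u_n\le\log H$. This proves (21).

By Lemma 2.1, the active steps in each block $[2^jn_2,2^{j+1}n_2)$ satisfy $\sum\sigma_kw_k\le C$. On that block, $u_ke^{u_k}\le2^{-j\rho}He^{-\sqrt{\log H}}\log H$. By (21), the total loss on $[n_2,n)$ is at most
$$C\log n+CHe^{-\sqrt{\log H}}\log^2H=C\log n+o(H/\log H).$$
Combining these bounds with (20),
$$\log(1+\|\theta_n\|)\ge\frac{c_1H}{2\log H}-C\log n,\qquad n_1\le n\le e^H .$$
Since $\|Q^*\|\le3$, the theorem follows on choosing $c_0$ small enough. ∎
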